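\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}
\title{\Large \sc Query Matrices for Retrieving Binary Vectors\\ from Answers Given Modulo $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
{\em
An unknown binary $n$-vector is to be determined from $m$ non-adaptive binary queries. The oracle returns the overlap with each query (or, for odd $q$, the Hamming distance) modulo $q$. An answer carries at most $\log_2 q$ bits, and Vaishampayan's query matrices approach this bound when $q$ is a power of two. Can it be approached for other moduli? For every $q\ge2$ we construct query matrices which, as $n\to\infty$, lose at most $q^{-1/2+o(1)}$ bits per query. For odd $q$, Lov\'asz's bound forces a loss of order at least $q^{-2}\log q$. The construction extends to all finite abelian groups. A group $G$ of rank $r$ contains at least $\lfloor\log_2|G|-Cr|G|^{-1/(4r)}\rfloor$ elements with distinct subset sums, where $C$ is an absolute constant. For each fixed rank, this determines the plus-minus weighted Davenport constant of every group whose order lies outside a set of density zero. A decoding algorithm is also given.
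}

\section{Introduction}
\label{sec-intro}
We wish to identify a vector $x\in\{0,1\}^n$ by means of queries $y\in\{0,1\}^n$, all chosen in advance. The overlap oracle answers with the inner product $x\cdot y$, and the Hamming oracle with the distance $d(x,y)$. With exact answers, $(2+o(1))n/\log n$ queries are necessary and sufficient~\cite{ER,Lindstrom,CM}. In this paper each answer is reduced modulo an integer $q\geq2$. Let $m_q(n)$ be the least number of overlap queries that then determine every $x$. The figure of merit is the query ratio $\rho(q)=\lim_{n\to\infty}m_q(n)/n$. Thus $1/\rho(q)$ is the number of bits recovered per query, and it is at most $\log q$.

Logarithms are to base $2$, and $w(x)$ is the number of nonzero entries of $x$. For a finite abelian group $G$, we write $\dim(G)$ for the largest size of a subset of $G$ with distinct subset sums (DSS). The rank of $G$ is the least number of cyclic groups of which it is a direct sum.

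Our starting point is a paper of Vaishampayan~\cite{V}. In order to carry an induction, it proves that its level-$s$ matrices identify $x$ even modulo $2^{s+1}$. Their query ratio tends to $1/(s+1)$, so $1/\rho(q)=\log q$ when $q$ is a power of two~\cite[Thms.~6 and 8]{V}. Those matrices rest on the DSS set $\{1,2,4,\ldots\}$, and the paper ends by asking whether other DSS sets can be used to advantage. For a general modulus something else is needed, because that set places only $\lfloor\log q\rfloor$ bits in each answer.

The same rounding loss has been met in two other subjects. In zero-sum theory, $\dim(G)+1$ is the plus-minus weighted Davenport constant $\mathsf D_\pm(G)$. Adhikari, Grynkiewicz and Sun~\cite{AGS} gave bounds for it that differ by up to one bit per cyclic factor. Marchan, Ordaz and Schmid~\cite{MOS} asked how it behaves between these bounds, and settled several families. In zero-error coding, the problem for prime $q$ is that of the linear Shannon capacity of the $q$-cycle, studied by Guruswami and Riazanov~\cite{GR}. To our knowledge, the earlier constructions do not give a loss per answer that tends to zero as $q\to\infty$, even if queries may have arbitrary integer entries.

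We show that the loss tends to zero polynomially. Let $g(q)$ be Jacobsthal's function, recalled in Sec.~\ref{sec-back}, and put
\begin{equation}
\varepsilon(q)=8\sqrt{\frac{g(q)\log q}{q}}=O\bigl(q^{-1/2}\log^{3/2}q\bigr).
\label{eqn:eps}
\end{equation}

\begin{theorem}
For all $q\ge2$ and $m\ge1$,
\begin{equation}
\dim(\Z_q^m)\geq\lfloor m(\log q-\varepsilon(q))\rfloor .
\label{eqn:homog}
\end{equation}
Binary queries achieve the same rate:
$$\log q-\varepsilon(q)\le 1/\rho(q)\le\log q .$$
Moreover $n/m_q(n)=\log q-O(\varepsilon(q))$, uniformly for $n\ge q^4$.
\label{thm:main}
\end{theorem}

\begin{theorem}
There is an absolute constant $C$ such that every finite abelian group $G$ of rank $r\ge1$ satisfies
$$\bigl\lfloor\log|G|-Cr|G|^{-1/(4r)}\bigr\rfloor\le\dim(G)\le\lfloor\log|G|\rfloor .$$
\label{thm:group}
\end{theorem}

For odd $q$ the loss $\log q-1/\rho(q)$ is at least of order $q^{-2}\log q$, by a bound of Lov\'asz~\cite{Lovasz}. The error terms above therefore have the right form apart from their exponents. We do not determine the best exponents.

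The idea is that each answer passes its unused fraction of a bit to the next one. A transfer of the single factor $3$ between two cyclic groups appears in~\cite[Prop.~4.1]{MOS}. Passing on a remainder is also familiar from nonlinear methods of changing base~\cite{DPT,Duda}. Here the transfer must be made by linear forms, and with an essentially arbitrary factor. The resulting matrices are then made binary by the constant weight code device of~\cite{V}.

Sec.~\ref{sec-prelim} contains definitions, and Sec.~\ref{sec-gen} the converse bounds. Earlier constructions and the tools we need are in Secs.~\ref{sec-dss} and~\ref{sec-back}. One stage of the construction is described in Sec.~\ref{sec-alg-1}, and stages are chained in Sec.~\ref{sec-alg-2}. Sec.~\ref{sec-decoding} gives the decoder. Thms.~\ref{thm:main} and~\ref{thm:group} and their consequences are proved in Sec.~\ref{sec-achievable}. Examples and open questions follow in Secs.~\ref{sec-examples} and~\ref{sec-conclusions}.

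\section{Preliminaries}
\label{sec-prelim}
Let $G=\Z_{q_1}\oplus\cdots\oplus\Z_{q_m}$. We regard a list of $n$ elements of $G$ as an $(m,n)$ integer matrix $H$ whose $i$th row is read modulo $q_i$.

\begin{definition}
$H$ is uniquely identifying (UI) over $G$ if the only $x\in\{-1,0,1\}^n$ with $Hx=0$ in $G$ is $x=0$. If all the $q_i$ equal $q$, we say that $H$ is UI modulo $q$.
\end{definition}

Equivalently, $x\mapsto Hx$ is injective on $\{0,1\}^n$. Thus $\dim(G)$ is the largest number of columns of a UI matrix over $G$, and $m_q(n)$ is the least number of rows of a \emph{binary} matrix with $n$ columns that is UI modulo $q$. Deleting columns and forming block diagonal matrices both preserve the UI property. In particular $m_q(n)$ is subadditive, so $\rho(q)$ exists and equals $\inf_n m_q(n)/n$.

The two oracles are linked by $d(x,y)=w(x)+w(y)-2x\cdot y$. One query to either oracle gives $w(x)$ modulo $q$. Hence for odd $q$ their query counts differ by at most one, and they have the same query ratio. For $q=2q'\geq4$, the Hamming oracle yields overlaps modulo $q'$ after one extra query. Also, $m$ Hamming answers take at most $2(q')^m$ joint values, since their parities are fixed by that of $w(x)$. So for even $q\ge4$ the bounds of Thm.~\ref{thm:main} hold for the Hamming oracle with $q/2$ in place of $q$. From now on we use the overlap oracle.

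For a block $x=(x_0,\ldots,x_{t-1})$ put $\val{x}=\sum_i2^ix_i$, with value $0$ for the empty block. If $x$ has entries in $\{-1,0,1\}$, then $|\val{x}|<2^t$, and $\val{x}=0$ only if $x=0$.

\section{General Observations}
\label{sec-gen}
Counting subset sums gives the packing bound $\dim(G)\le\lfloor\log|G|\rfloor$. For odd moduli more is true. The next statement is Lov\'asz's bound for odd cycles~\cite{Lovasz}, restricted to linear codes. We include the short Fourier proof.

\begin{theorem}[Lov\'asz]
If $q\ge3$ is odd and an $(m,n)$ matrix $H$ is UI modulo $q$, then $(1+\sec(\pi/q))^n\le q^m$.
\label{thm:lovasz}
\end{theorem}
\begin{IEEEproof}
Let $h_1,\ldots,h_n$ be the columns of $H$, and let $c=\sec(\pi/q)$. Expanding the product and using the orthogonality of characters gives
$$\sum_{\xi\in\Z_q^m}\prod_{i=1}^n\Bigl(1+c\cos\frac{2\pi\,\xi\cdot h_i}{q}\Bigr)
=q^m\sum_{\substack{x\in\{-1,0,1\}^n\\ Hx\equiv0}}(c/2)^{w(x)}=q^m .$$
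Since $q$ is odd, each cosine is at least $-\cos(\pi/q)$, so each factor is non-negative. The term $\xi=0$ equals $(1+c)^n$.
\end{IEEEproof}

We have $\log(1+\sec(\pi/q))=1+\Theta(q^{-2})$. Hence there is an absolute constant $c_0>0$ such that
\begin{equation}
\dim(\Z_q^m)\le m\bigl(\log q-c_0\,q^{-2}\log q\bigr)\qquad(q\text{ odd}).
\label{eqn:converse}
\end{equation}
In particular, the exponent $1/(4r)$ in Thm.~\ref{thm:group} cannot be replaced by $2/r$.

\section{Relation to Distinct Subset Sums and Earlier Constructions}
\label{sec-dss}
Placing the DSS set $\{1,2,4,\ldots\}$ separately in each factor gives the lower bound of~\cite{AGS},
\begin{equation}
\dim(\Z_{q_1}\oplus\cdots\oplus\Z_{q_m})\ge\sum_{i=1}^m\lfloor\log q_i\rfloor>\log|G|-m .
\label{eqn:trivial}
\end{equation}
In~\cite{MOS} this is improved by choosing the best cyclic decomposition, and by the inequality
\begin{equation}
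\dim(\Z_{q_1}\oplus\Z_{q_2})\ge\lfloor\log(q_1/3)\rfloor+\lfloor\log(q_2/3)\rfloor+3\qquad(q_1\ge4,\ q_2\ge3).
\label{eqn:mos}
\end{equation}
For a prime $q\ge5$, these bounds give $\lfloor\log q\rfloor+1/2$ bits per row if the fractional part of $\log q$ is at least $\log(3/2)\approx0.585$. Otherwise they give $\lfloor\log q\rfloor$.

\section{Background for the Constructions}
\label{sec-back}
Jacobsthal's function $g(q)$ is the least $g$ such that any $g$ consecutive integers include one coprime to $q$. We have $g(q)\ge2$ for $q\ge2$, with equality when $q$ is a prime power.

\begin{theorem}[Iwaniec~\cite{Iwaniec}]
$g(q)=O(\log^2q)$ for $q\ge2$.
\label{thm:iwaniec}
\end{theorem}

We also need the following standard constant weight codes~\cite{KS}. Let $p$ be a prime, and let $K\le p^2$ and $1\le u\le p$. Index the rows of a matrix $C_u$ by $K$ distinct pairs $(\alpha,\beta)\in\Z_p^2$. Index its $up$ columns by the pairs $(i,\gamma)$ with $0\le i<u$ and $\gamma\in\Z_p$. The entry is $1$ if $\gamma=\alpha+\beta i$, and $0$ otherwise. Every row has weight $u$, and two distinct rows have inner product $0$ or $1$. Therefore
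\begin{equation}
C_uC_u^{tr}=uI_K+E_u,\qquad\text{where $E_u$ is binary.}
\label{eqn:gram}
\end{equation}

\section{A Level-1 Construction}
\label{sec-alg-1}
A \emph{stage} has a principal modulus $q$ and auxiliary moduli $b_1,\ldots,b_k$, where $k=0$ is allowed. It acts on three kinds of blocks of unknowns: its own block $x$ of length $t$, auxiliary blocks $z_i$ of lengths $\tau_i$, and the block $x'$ of the next stage, of length $t'$. It also has two positive integers $M$ and $M'$, with $\gcd(M,q)=1$. The stage is told $\val{x}$ modulo $M$, and in return it reveals $\val{x'}$ modulo $M'$. Only the case $k=0$ is needed for Thm.~\ref{thm:main}.

\begin{construction}
Put $W_i=\lceil2^{\tau_i}/b_i\rceil$, $P_0=1$, $P_i=W_1\cdots W_i$, $N=P_kM'$ and $\sigma=\sum_i\tau_i$. For $y=(z_1,\ldots,z_k,x')$ define the rational linear form
\begin{equation}
\ell(y)=\sum_{i=1}^kP_{i-1}\frac{\val{z_i}}{b_i}+P_k\val{x'} .
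\label{eqn:ell}
\end{equation}
Round each coefficient of $(q/N)\ell$ to a nearest integer, and call the resulting form $A$. Let $\bar M$ be an inverse of $M$ modulo $q$. The $k+1$ rows of the stage are
\begin{equation}
\val{z_i}\bmod b_i\quad(1\le i\le k),\qquad\qquad\bigl(\bar M\val{x}+A(y)\bigr)\bmod q .
\label{eqn:rows}
\end{equation}
The stage is called admissible if
\begin{equation}
\frac{2^t}{M}+\frac{\sigma+t'}{2}\le\frac qN .
\label{eqn:adm}
\end{equation}
\label{con:stage}
\end{construction}

Write $A(y)=(q/N)\ell(y)+e(y)$. The form $e$ has $\sigma+t'$ coefficients, each of absolute value at most $1/2$. So the rounding error grows only with the number of bits in $y$, and not with the size of the numbers that they represent.

\begin{theorem}
Suppose that a stage is admissible, that $x$ and $y$ have entries in $\{-1,0,1\}$, that all the rows (\ref{eqn:rows}) vanish, and that $M$ divides $\val{x}$. Then
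\begin{enumerate}
\item[(a)] $z_1,\ldots,z_k$ are zero and $M'$ divides $\val{x'}$;
\item[(b)] if in addition $x'=0$, then $x=0$.
\end{enumerate}
\label{thm:stage}
\end{theorem}
\begin{IEEEproof}
The numbers $v=\val{x}/M$ and $c_i=\val{z_i}/b_i$ are integers, with $|v|<2^t/M$ and $|c_i|<W_i$. In particular $\ell(y)$ is an integer. Since $\bar M\val{x}\equiv v\pmod q$, the last row says that $v+e(y)+(q/N)\ell(y)\in q\Z$. That is,
$$\ell(y)+\frac Nq\bigl(v+e(y)\bigr)\in N\Z .$$
By (\ref{eqn:adm}) the second term has absolute value less than $1$. Hence $N$ divides
$$\ell(y)=c_1+W_1c_2+\cdots+P_{k-1}c_k+P_k\val{x'} .$$
Reducing modulo $W_1$ gives $W_1\mid c_1$, so $c_1=0$. Dividing by $W_1$ and repeating, we find that every $c_i$ is zero and then that $M'\mid\val{x'}$. This proves (a).

If also $x'=0$, then $y=0$, and the last row gives $q\mid v$. But $|v|<q$ by (\ref{eqn:adm}). Thus $v=0$ and $x=0$.
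\end{IEEEproof}

\section{An Iterated Higher-Level Construction}
\label{sec-alg-2}
\begin{construction}
Take $s$ stages, with principal moduli $q_1,\ldots,q_s$. Stage $j$ has own block $x^{(j)}$ of length $t_j$, next block $x^{(j+1)}$, and integers $M=M_j$ and $M'=M_{j+1}$. Its auxiliary blocks occur in no other stage. We require that $M_1=M_{s+1}=1$ and that $x^{(s+1)}$ is empty. Let $H_s$ consist of the rows of all the stages. Let $G$ be the direct sum of the cyclic groups given by all the principal and auxiliary moduli.
\label{con:chain}
\end{construction}

\begin{theorem}
If every stage is admissible, then $H_s$ is UI over $G$.
\label{thm:chain}
\end{theorem}
\begin{IEEEproof}
Consider a $\{-1,0,1\}$-valued vector on which all the rows vanish. Trivially $M_1\mid\val{x^{(1)}}$. Applying Thm.~\ref{thm:stage}(a) for $j=1,\ldots,s$ shows that all auxiliary blocks vanish, and that $M_j\mid\val{x^{(j)}}$ for every $j$. Applying Thm.~\ref{thm:stage}(b) for $j=s,\ldots,1$ then shows that every $x^{(j)}$ vanishes.
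\end{IEEEproof}

We next choose the parameters so that (\ref{eqn:adm}) is nearly an equality. Suppose that the moduli have been assigned to stages with $q_1\ge\cdots\ge q_s\ge2$, and that there are $a$ auxiliary moduli in all. Fix a real number $L\ge1$. Give each auxiliary modulus $b$ a block of length $\tau=\lceil\log(Lb)\rceil$. Then $W=\lceil2^\tau/b\rceil$ satisfies
\begin{equation}
W\le(1+1/L)\,2^\tau/b\qquad\text{and}\qquad W\le3L .
\label{eqn:W}
\end{equation}
Let $\sigma_j$ be the total length of the auxiliary blocks of stage $j$. Let $B_j$ be $q_j$ divided by the product of the numbers $W$ of that stage. Put $g_j=g(q_{j+1})$ for $j<s$ and $g_s=1$. Finally put
$$T_j=\frac{\sigma_j}2+\log q_j,\qquad\delta_j=\sqrt{g_jT_j/B_j}.$$

\begin{theorem}
If $\delta_j\le1/8$ for all $j$, then
$$\dim(G)\ge\Bigl\lfloor\log|G|-\frac{2a}L-8\sum_{j=1}^s\delta_j\Bigr\rfloor .$$
The bound is achieved by Construction~\ref{con:chain}.
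\label{thm:param}
\end{theorem}
\begin{IEEEproof}
We choose $t_1,M_2,t_2,\ldots,M_s,t_s$ in this order, and write $V_j=2^{t_j}/M_j$.

Let $j<s$. Since $T_j/\delta_j\ge8$, there is a positive integer $t_j$ with
$$T_j/\delta_j\le V_j<2T_j/\delta_j .$$
Put $F_j=B_j/(V_j+T_j)$. We have $V_j+T_j\le(1+\delta_j)V_j\le9T_j/(4\delta_j)$ and $B_j=g_jT_j/\delta_j^2$. Hence $F_j\ge4g_j/(9\delta_j)$. Let $M_{j+1}$ be the largest integer that is at most $F_j$ and is coprime to $q_{j+1}$. Then
$$M_{j+1}>F_j-g_j\ge(1-9\delta_j/4)F_j>0 ,$$
and therefore
\begin{equation}
V_jM_{j+1}\ge\frac{1-9\delta_j/4}{1+\delta_j}\,B_j\ge(1-4\delta_j)B_j .
\label{eqn:eff}
\end{equation}
For the last stage $T_s=\delta_s^2B_s$, so $B_s\geq64$ and $B_s-T_s\ge(1-4\delta_s)B_s\geq1$. Put $t_s=\lfloor\log(M_s(B_s-T_s))\rfloor$.

These choices give
\begin{equation}
V_j+T_j\le B_j/M_{j+1}\qquad(1\le j\le s).
\label{eqn:fit}
\end{equation}
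Since $B_j\le q_j$ and $T_j\ge1$, both $V_j$ and $M_{j+1}$ are at most $q_j$. For $j<s$ it follows that
$$2^{t_{j+1}}=V_{j+1}M_{j+1}\le q_{j+1}q_j\le q_j^2 .$$
Thus $(\sigma_j+t_{j+1})/2\le T_j$, and this also holds for $j=s$ because $t_{s+1}=0$. By (\ref{eqn:fit}) every stage is admissible. So $H_s$ is UI by Thm.~\ref{thm:chain}.

It remains to count the columns. All block lengths are integers and $M_1=1$, so
$$n=\sum_j\sigma_j+\sum_jt_j
=\Bigl\lfloor\sum_j\sigma_j+\sum_{j<s}\log(V_jM_{j+1})+\log(B_s-T_s)\Bigr\rfloor .$$
By (\ref{eqn:eff}), the quantity inside the floor is at least
$$\sum_j\log(2^{\sigma_j}B_j)+\sum_j\log(1-4\delta_j).$$
By (\ref{eqn:W}), the first sum is at least $\log|G|-a\log(1+1/L)\ge\log|G|-2a/L$. For the second sum, use $\log(1-4\delta)\ge-8\delta$, which holds for $0\le\delta\le1/8$.
\end{IEEEproof}

The entries of $H_s$ are not binary. In~\cite{V}, an identity of the form (\ref{eqn:gram}) lets a few extra binary queries imitate the weight $2^s$. The same device imitates any matrix.

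\begin{theorem}
Let $H$ be an $(m,n)$ matrix that is UI modulo $q$ and has $\nu$ entries that are nonzero modulo $q$. Let $K\ge1$, and let $p\ge\max(q,\sqrt K)$ be a prime. Then there is a binary matrix $Q$ of size $(Km+f,Kn+f)$, with $f\le\nu qp$, that is UI modulo $q$.
\label{thm:binary}
\end{theorem}
\begin{IEEEproof}
For each entry $H_{ij}\not\equiv0$, choose $u\in\{1,\ldots,q-1\}$ with $u\equiv-H_{ij}\pmod q$. Write $C_{ij}$ and $E_{ij}$ for the corresponding matrices in (\ref{eqn:gram}). The unknowns are blocks $X_1,\ldots,X_n$ of length $K$, together with a block $Y_{ij}$ of length $up$ for each such entry. The rows of $Q$ are
$$\omega_i=\sum_j\bigl(E_{ij}X_j+C_{ij}Y_{ij}\bigr),\qquad\quad\omega_{ij}=C_{ij}^{tr}X_j+Y_{ij},$$
where only pairs with $H_{ij}\not\equiv0$ occur. Each block appears at most once in each expression, so $Q$ is binary. It has the stated size. By (\ref{eqn:gram}),
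\begin{equation}
\omega_i-\sum_jC_{ij}\omega_{ij}\equiv\sum_jH_{ij}X_j\pmod q .
\label{eqn:schur}
\end{equation}
The right side consists of $K$ separate copies of the system $H$, one for each coordinate of the blocks $X_j$. If all rows of $Q$ vanish on a $\{-1,0,1\}$-valued vector, then every $X_j$ is zero, because $H$ is UI. Then $Y_{ij}\equiv0\pmod q$, so every $Y_{ij}$ is zero.
\end{IEEEproof}

\section{Decoding Rule}
\label{sec-decoding}
Now let the unknowns be binary. For the matrix $Q$ of Thm.~\ref{thm:binary}, first apply (\ref{eqn:schur}) and decode each copy of $H$. Then recover $Y_{ij}$ as $\omega_{ij}-C_{ij}^{tr}X_j$ modulo $q$. It remains to decode $H_s$, which takes two passes.

\emph{Forward pass.} At each stage we already know $\mu=\val{x}\bmod M$, starting with $\mu=0$ at the first stage. Let $\beta_i\in\{0,\ldots,b_i-1\}$ and $\omega$ be the answers to the rows (\ref{eqn:rows}). Write
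$$\val{x}=\mu+Mv,\qquad\val{z_i}=\beta_i+b_ic_i ,$$
where $0\le v<2^t/M$ and $0\le c_i<W_i$. Let $e_0$ be the sum of the negative coefficients of $e$. By (\ref{eqn:adm}) we have $0\le v+e(y)-e_0<q/N$. Since $\omega-\bar M\mu\equiv v+A(y)\pmod q$, it follows that
$$\Bigl\lfloor\frac Nq\bigl(\omega-\bar M\mu-e_0\bigr)-\sum_iP_{i-1}\frac{\beta_i}{b_i}\Bigr\rfloor
\equiv\sum_iP_{i-1}c_i+P_k\val{x'}\pmod N .$$
The left side is known. Reduce it modulo $N$ and expand it in the mixed radix $(W_1,\ldots,W_k,M')$. The digits are $c_1,\ldots,c_k$ and $\val{x'}\bmod M'$. This gives the blocks $z_i$, and the residue needed by the next stage.

\emph{Backward pass.} Take the stages in the order $s,\ldots,1$. When a stage is reached, its vector $y$ is known. Then $v=(\omega-\bar M\mu-A(y))\bmod q$, and $x$ is the binary expansion of $\mu+Mv$.

\section{Achievable Query Ratios}
\label{sec-achievable}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
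If $\varepsilon(q)>1$, then (\ref{eqn:homog}) follows from (\ref{eqn:trivial}). Otherwise use $m$ stages with principal modulus $q$ and no auxiliary moduli. Then $8\delta_j\le\varepsilon(q)\le1$, and Thm.~\ref{thm:param} gives (\ref{eqn:homog}).

Next fix $H$ in Thm.~\ref{thm:binary} and let $K\to\infty$. By Bertrand's postulate we may take $p=O(\sqrt K)$, so $f=o(K)$. Every binary matrix is also an integer matrix, and hence
\begin{equation}
1/\rho(q)=\sup_m\ \dim(\Z_q^m)/m .
\label{eqn:equal}
\end{equation}
The bounds on $1/\rho(q)$ now follow from (\ref{eqn:homog}) and the packing bound.

For the last assertion we may assume that $q$ is large, since always $1\le n/m_q(n)\le\log q$. Let $m_0=\lceil\sqrt q\,\rceil$, and let $H$ be the $(m_0,n_0)$ matrix constructed above. Then
$$\log q-2\varepsilon(q)\le n_0/m_0\le\log q .$$
Each column of $H$ has at most two nonzero entries. Apply Thm.~\ref{thm:binary} with $K=\lceil n/n_0\rceil$ and delete surplus columns. As $n\ge q^4$, we have $K\ge q^2$, so we may again take $p=O(\sqrt K)$. Thus $f=O(q\sqrt{nn_0})$, and
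$$\frac{m_q(n)}n\le\frac{Km_0+f}{n}\le\frac1{\log q-2\varepsilon(q)}+O\bigl(q^{-3/4}\log^{1/2}q\bigr).$$
Taking reciprocals gives $n/m_q(n)\ge\log q-O(\varepsilon(q))$.
\end{IEEEproof}

In a general group, some cyclic factors may be too small to serve as principal moduli. They are used as auxiliary moduli instead.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:group}]
The upper bound is the packing bound. Write $G$ as a direct sum of $r$ cyclic groups, and let $L=|G|^{1/(4r)}$. Let $L_0\ge3^{10}$ be an absolute constant, chosen below. If $L\le L_0$, the lower bound follows from (\ref{eqn:trivial}) provided $C\ge L_0$. So assume $L>L_0$.

Write the order of each factor as $L^h$. The exponents $h$ sum to $4r$. Call a factor principal if $h\ge5/2$, and auxiliary otherwise. Let there be $s$ principal and $a$ auxiliary factors, so that $s\ge1$ and $s+a=r$. Allow a principal factor of order $L^h$ to receive at most $\lfloor4h/5-2\rfloor$ auxiliary factors. The total allowance is at least
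$$\frac45\Bigl(4r-\frac{5a}2\Bigr)-3s=\frac{6a+s}5\ge a .$$
Hence all auxiliary factors can be assigned. Order the stages so that the principal moduli are non-increasing.

Consider a stage with $q_j=L^h$. By (\ref{eqn:W}), each of its numbers $W$ is at most $3L\le L^{11/10}$. Therefore
$$B_j\ge L^{\,h-\frac{11}{10}\left(\frac{4h}5-2\right)}\ge L^2q_j^{1/10}.$$
Each auxiliary block has length at most $\log(2L^{7/2})\le4\log L$. So $\sigma_j\le4\log q_j$ and $T_j\le3\log q_j$. By Thm.~\ref{thm:iwaniec} and the ordering of the stages, $g_j=O(\log^2q_j)$. Thus
$$\delta_j^2=O\bigl(L^{-2}q_j^{-1/10}\log^3q_j\bigr),$$
and so $\delta_j\le C_1/L$ for an absolute constant $C_1$ that does not depend on $L_0$. Take $L_0\ge8C_1$. Then Thm.~\ref{thm:param} applies, and its loss is at most $(2a+8C_1s)/L\le(2+8C_1)r/L$.
\end{IEEEproof}

The floors in these theorems give exact values.

\begin{corollary}
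Fix $r\ge1$.
\begin{enumerate}
\item[(a)] There is a set of positive integers, with $O_r(X^{1-1/(4r)})$ members up to $X$, such that $\mathsf D_\pm(G)=\lfloor\log|G|\rfloor+1$ for every finite abelian group $G$ of rank $r$ whose order is not in the set.
\item[(b)] $\mathsf D_\pm(\Z_q^r)=\lfloor r\log q\rfloor+1$ for all but $O_r(X^{1/2}\log^{3/2}X)$ of the integers $q\le X$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The two sides of Thm.~\ref{thm:group} agree unless the fractional part of $\log|G|$ is less than $Cr|G|^{-1/(4r)}$. This excludes $O_r(2^{k(1-1/(4r))})$ orders in $[2^k,2^{k+1})$. Summing over $k$ gives (a).

By (\ref{eqn:homog}), an exception to (b) satisfies $2^{i/r}\le q<2^{i/r+\varepsilon(q)}$ for some integer $i$. Within $[2^k,2^{k+1})$, such $q$ lie in $O(r)$ intervals, each of length $O(2^{k/2}k^{3/2})$. Summing over $k$ gives (b).
\end{IEEEproof}

For an odd prime $q$, a linear code in $\Z_q^n$ is independent in the $n$th strong power of the $q$-cycle exactly when its parity check matrix is UI modulo $q$. The linear Shannon capacity $\Theta_{\rm lin}$ of the cycle is the supremum of $|\mathcal C|^{1/n}$ over all such codes $\mathcal C$~\cite{GR}. By (\ref{eqn:equal}) it equals $q^{1-\rho(q)}$. Since $g(q)=2$, Thm.~\ref{thm:main} gives the following.

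\begin{corollary}
For odd primes $q$, the $q$-cycle has $\Theta_{\rm lin}\ge q/2-O\bigl(\sqrt{q/\log q}\bigr)$.
\end{corollary}

For general primes, (\ref{eqn:trivial}) and (\ref{eqn:mos}) give only $q/2-O(q/\log q)$. For special lengths such as $q=2^k+1$, much better linear codes are classical~\cite{Baumert}. The corollary is not a new bound on the unrestricted Shannon capacity, which Bohman showed to be $q/2-o(1)$~\cite{Bohman}.

\section{Example Constructions}
\label{sec-examples}
\begin{example}
Take one stage with $q=381$, $b_1=3$ and $t=\tau_1=5$. Then $N=W_1=11$, and (\ref{eqn:adm}) reads $34.5\le381/11$. The matrix is
$$\left(\begin{array}{ccccc|ccccc}
0&0&0&0&0&1&2&1&2&1\\
1&2&4&8&16&12&23&46&92&185
\end{array}\right)\quad
\begin{array}{l}\bmod\ 3\\ \bmod\ 381.\end{array}$$
Since $3\cdot381<2^{11}$, we get $\dim(\Z_3\oplus\Z_{381})=10$. This group lies in the range left open by the result on $\Z_3\oplus\Z_{3k}$ in~\cite[Thm.~4.4]{MOS}.
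\end{example}

\begin{example}
Take two stages with $q_1=q_2=6089$, no auxiliary moduli, $t_1=8$, $M_2=23$ and $t_2=17$. They are admissible, because $256+8.5\le6089/23$ and $2^{17}/23\le6089$. Since $6089^2<2^{26}$, we get $\dim(\Z_{6089}^2)=25$. The bounds (\ref{eqn:trivial}) and (\ref{eqn:mos}) give $24$ and $23$.
\end{example}

\begin{example}
For the prime $q=1000003$ we have $\varepsilon(q)<0.051$. The number of bits recovered per Hamming query modulo $q$ therefore satisfies $19.88<1/\rho(q)<19.94$. The bounds (\ref{eqn:trivial}) and (\ref{eqn:mos}) give $19$ and $19.5$.
\end{example}

\section{Conclusions}
\label{sec-conclusions}
For every modulus $q$, non-adaptive binary overlap queries come within $O(q^{-1/2}\log^{3/2}q)$ bits per answer of the packing bound. The construction uses DSS sets other than $\{1,2,4,\ldots\}$, in which each answer hands its spare capacity to the next. By (\ref{eqn:equal}), the device of~\cite{V} can take advantage of any such set at no asymptotic cost. This answers the closing question of that paper in the modular setting. The same construction shows that the counting bound for distinct subset sums is exact for abelian groups of a given rank and almost every order.

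Two questions remain. For odd $q$ the loss $\log q-1/\rho(q)$ lies between $q^{-2+o(1)}$ and $q^{-1/2+o(1)}$, and we do not know its true size. For even $q$ other than powers of two, starting with $q=6$, we do not know whether the loss is positive.

\begin{thebibliography}{99}
\bibitem{V} V.~A. Vaishampayan, ``Query matrices for retrieving binary vectors based on the Hamming distance oracle,'' arXiv:1202.2794, 2012.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~8, 1963.
\bibitem{Lindstrom} B.~Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canad. Math. Bull.}, vol.~8, 1965.
\bibitem{CM} D.~G. Cantor and W.~H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, vol.~18, 1966.
\bibitem{AGS} S.~D. Adhikari, D.~J. Grynkiewicz and Z.-W. Sun, ``On weighted zero-sum sequences,'' \emph{Adv. in Appl. Math.}, vol.~48, 2012; arXiv:1003.2186.
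\bibitem{MOS} L.~E. Marchan, O.~Ordaz and W.~A. Schmid, ``Remarks on the plus-minus weighted Davenport constant,'' \emph{Int. J. Number Theory}, vol.~10, 2014; arXiv:1308.3316.
\bibitem{GR} V.~Guruswami and A.~Riazanov, ``Linear Shannon capacity of Cayley graphs,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021; arXiv:2009.05685.
\bibitem{Lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~1--7, 1979.
\bibitem{DPT} Y.~Dodis, M.~P\u{a}tra\c{s}cu and M.~Thorup, ``Changing base without losing space,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2010.
\bibitem{Duda} J.~Duda, ``Asymmetric numeral systems,'' arXiv:0902.0271, 2009.
\bibitem{Iwaniec} H.~Iwaniec, ``On the problem of Jacobsthal,'' \emph{Demonstratio Math.}, vol.~11, pp.~225--231, 1978.
\bibitem{KS} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.
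\bibitem{Baumert} L.~Baumert, R.~McEliece, E.~Rodemich, H.~Rumsey, R.~Stanley and H.~Taylor, ``A combinatorial packing problem,'' in \emph{Computers in Algebra and Number Theory}, Amer. Math. Soc., 1971.
\bibitem{Bohman} T.~Bohman, ``A limit theorem for the Shannon capacities of odd cycles I, II,'' \emph{Proc. Amer. Math. Soc.}, vol.~131, 2003, and vol.~133, 2005.
\end{thebibliography}

\end{document}
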